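\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nto}{\xrightarrow{n}}
\newcommand{\RH}{\textnormal{\textsc{RGPHom}}}
\newcommand{\HOM}{\textnormal{\textsc{Hom}}}
\newcommand{\WALK}{\textnormal{\textsc{Walk}}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\problem}[3]{\begin{center}\fbox{\begin{minipage}{0.78\textwidth}
#1\\ Instance: #2\\ Question: #3\end{minipage}}\end{center}}

\title{Navigational homomorphisms to a fixed regular graph pattern:\\ boundedness, hardness and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

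\begin{document}
\maketitle

\begin{abstract}
Conjunctive regular path queries can be drawn as regular graph patterns (RGPs), that is, digraphs carrying a regular expression on each arc. A navigational homomorphism sends every arc of one RGP to a walk of another whose language is included in that of the arc. For a fixed target $Q$, deciding its existence is known to be a constraint satisfaction problem (CSP) when $Q$ is a graph database, and to be PSPACE-complete for some other targets.

We treat all targets. Call $Q$ \emph{bounded} if walks whose languages have a bounded number of words always suffice as witnesses. If $Q$ is bounded, the problem is equivalent to a finite-domain CSP. If it is not, the problem is coNP-hard under polynomial-time reductions with polynomial advice. Thus, unless the polynomial hierarchy collapses, the problem is polynomial exactly when $Q$ is bounded and satisfies the Bulatov--Zhuk condition. We then prove, with no complexity assumption, that tractability is undecidable: no algorithm separates the polynomial targets from the EXPSPACE-complete ones, even among targets with two vertices and finite languages over two letters.
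\end{abstract}

\section{Introduction}

Containment of conjunctive queries is witnessed by homomorphisms~\cite{CM}. For conjunctive regular path queries (CRPQs), the basic queries of graph databases, containment is EXPSPACE-complete~\cite{CDLV00,FLS}. Beaudou, Foucaud, Madelaine, Nourine, Padmanabha and Richard~\cite{BFM} studied \emph{navigational homomorphisms} as a structural sufficient condition for it.

The central question about a notion of homomorphism is which fixed targets make it tractable. For finite relational structures, the answer is the dichotomy theorem of Bulatov~\cite{B} and Zhuk~\cite{Z} for constraint satisfaction problems (CSPs). By work of Romero, Barcel\'o and Vardi~\cite{RBV}, it carries over to navigational homomorphisms whose target is a graph database. The study of general targets was started in~\cite{BFM}. There, the problem is placed in EXPSPACE, a target with a single arc is shown to be PSPACE-complete, and a dichotomy is proved when all labels, in the input as well as in the target, are $a$ or $a^+$. We consider the question with no restriction on the target or the input.

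\paragraph{Regular graph patterns and navigational homomorphisms.}
Fix a finite alphabet $\Sigma$. Regular expressions are built from letters and $\epsilon$ by union, concatenation and star, so the language $L(r)$ of an expression $r$ is never empty. A \emph{regular graph pattern} (RGP) is a finite digraph, possibly with loops and parallel arcs, with an expression on each arc. For a directed walk $W$, let $L(W)$ be the concatenation of the languages of its arcs; an empty walk has language $\{\epsilon\}$.

A \emph{navigational homomorphism} (\emph{n-homomorphism}) of $P$ to $Q$ is a map $f:V(P)\to V(Q)$ such that every arc $(x,y)$ of $P$, with label $r$, has a \emph{witness}: a walk $W$ of $Q$ from $f(x)$ to $f(y)$ with $L(W)\subseteq L(r)$. We write $P\nto Q$ if such a map exists. Each RGP $Q$ defines the following problem.

\problem{$\RH(Q)$}{An RGP $P$ over $\Sigma$.}{Is it true that $P\nto Q$?}

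\paragraph{Bounded targets.}
The following property turns out to govern its complexity.

\begin{definition}
An RGP $Q$ is \emph{bounded} if there is an integer $K$ such that every RGP $P$ with $P\nto Q$ has an n-homomorphism to $Q$ for which each arc has a witness $W$ with $|L(W)|\le K$.
\end{definition}

The lengths of the witnesses are not restricted, so graph databases are bounded with $K=1$. Boundedness is not a matter of avoiding the star. A vertex with two loops $(ab)^+$ and $abab$ is bounded. A vertex with the single loop $a+aa$ is unbounded, as the input loops $(a+aa)^k$ show. It becomes bounded when a second loop $aaa$ is added, since this loop can replace any two uses of the first one.

\paragraph{Our results.}
We prove that $\RH(Q)$ is polynomially equivalent to a finite-domain CSP if $Q$ is bounded, and that it is coNP-hard under reductions with polynomial advice otherwise (Theorem~\ref{thm:main}). Assume that the polynomial hierarchy does not collapse. Then $\RH(Q)$ is in NP exactly when $Q$ is bounded, and it is in P exactly when the associated CSP moreover satisfies the Bulatov--Zhuk condition. In particular, under this assumption, no target gives an NP-intermediate or coNP-intermediate problem.

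The Bulatov--Zhuk condition is decidable, and one would like a decidable criterion here too. Our second result is that there is none (Theorem~\ref{thm:undec}). The targets for which $\RH(Q)$ is in P are recursively inseparable from those for which it is EXPSPACE-complete. This needs no complexity assumption, and it holds for targets with two vertices and finite languages over a binary alphabet. Table~\ref{tab} summarizes the situation.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Target $Q$} & \textbf{Complexity of $\RH(Q)$} & \textbf{Reference}\\
\midrule
graph database & equivalent to a CSP & \cite{RBV}\\
labels in $\{a,a^+\}$ (also for inputs) & equivalent to a CSP & \cite{BFM}\\
arbitrary & in EXPSPACE, sometimes PSPACE-complete & \cite{BFM}\\
\midrule
bounded & equivalent to a CSP & Theorem~\ref{thm:bounded}\\
unbounded & coNP-hard with polynomial advice & Theorem~\ref{thm:main}\\
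two vertices, finite languages & P versus EXPSPACE-complete is undecidable & Theorem~\ref{thm:undec}\\
\bottomrule
\end{tabular}
\caption{Navigational homomorphisms to a fixed target.}
\label{tab}
\end{table}

\paragraph{Related work.}
When $Q$ has one vertex, its loops can be read as views, and a witness is a word of the maximal rewriting of $r$ using these views. Calvanese, De Giacomo, Lenzerini and Vardi~\cite{CDLV02} proved that nonemptiness of this rewriting is EXPSPACE-complete when the views are part of the input. Haase and Pi\'orkowski~\cite{HP} proved a related lower bound for universal projections of automatic relations. The occurrence of EXPSPACE in Theorem~\ref{thm:undec} is thus to be expected; what is new is the inseparability. The single loop $a+b$ gives the existential length universality problem of~\cite{GLRSS}.

We use several classical ideas. Encoding truth assignments by residues, and covering a finite language clause by clause, go back to Stockmeyer and Meyer~\cite{SM73}. Our work in Section~\ref{sec:hard} consists in showing that one of these two encodings fits inside \emph{every} unbounded target, with polynomial size. Fixing vertices by a copy of the target is standard for CSPs~\cite{BJK}. In Section~\ref{sec:undec}, storing states in runs of a padding letter follows the undecidability proofs for finite substitutions of Lisovik and of Halava and Harju~\cite{HH}. As in the theorems of Berger~\cite{Be} and Hooper~\cite{Ho}, a computation must be forced without a marked starting point. We do this with Toeplitz words, whose behaviour along arithmetic progressions is studied for instance in~\cite{HDEDK}.

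\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} collects our tools. Bounded targets are treated in Section~\ref{sec:bounded} and unbounded ones in Section~\ref{sec:hard}. Undecidability is proved in Section~\ref{sec:undec}, and Section~\ref{sec:conclu} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Words, walks and refinements}

A word $s$ has \emph{period} $\pi$, where $1\le\pi\le|s|$, if its letters at distance $\pi$ agree. We write $\rho^\infty$ for $\rho\rho\cdots$. The following facts are elementary.
\begin{itemize}
\item[(P1)] If $s$ occurs in some word at two positions at distance $d$, with $1\le d\le |s|$, then $s$ has period $d$.
\item[(P2)] If $s$ has period $\pi$, then duplicating in place a factor of length $j\pi$ gives the extension of $s$ by $j\pi$ letters that has period $\pi$, wherever this factor lies.
\item[(P3)] If $\pi$ is the least period of $s$ and $\rho$ is its prefix of length $\pi$, then a factor of $\rho^\infty$ of length $\pi$ determines its position modulo $\pi$.
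\end{itemize}

An arc is \emph{plain} if its language is a single word, and \emph{branching} otherwise. The \emph{cost} of a walk is its number of branching arcs, counted with multiplicity. A walk of cost $0$ is \emph{plain} and \emph{spells} its only word. A walk of cost $k$ has more than $k$ words: start from the least word of each arc in length-lexicographic order, and switch the branching arcs to a larger word one at a time. Conversely, in a fixed RGP, the size of a finite language $L(W)$ is bounded in terms of the cost of $W$.

A walk $W'$ \emph{refines} $W$ if they have the same first vertex and the same last vertex, and $L(W')\subseteq L(W)$. An RGP is \emph{strongly bounded} if, for some $K$, each of its walks has a refinement with at most $K$ words. This implies boundedness.

An n-homomorphism $f$ sends a walk $W$ from $u$ to $v$ to a walk from $f(u)$ to $f(v)$ whose language is included in $L(W)$, by concatenating witnesses. Hence n-homomorphisms compose.

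\subsection{CSPs and reductions}

For a finite relational structure $\mathbb A$, let $\HOM(\mathbb A)$ be the problem of deciding whether a given structure has a homomorphism to $\mathbb A$.

\begin{theorem}[\cite{B,Z}]\label{thm:BZ}
If the core of $\mathbb A$ has a weak near-unanimity polymorphism of some arity at least $3$, then $\HOM(\mathbb A)$ is in P. Otherwise it is NP-complete.
\end{theorem}

\begin{theorem}[\cite{BFM}]\label{thm:upper}
For every RGP $Q$, the problem $\RH(Q)$ is in EXPSPACE.
\end{theorem}

Reductions are many-one and run in polynomial time. A problem is \emph{coNP-hard with advice} if unsatisfiability of 3-CNF formulas reduces to it by a reduction that may also read a string of polynomial length depending only on the number of variables. If such a problem is in NP, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and the polynomial hierarchy collapses~\cite{Y}.

\subsection{Assignments as integers}\label{sec:crt}

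Fix a constant $c$. For a 3-CNF formula $\psi$ with $n$ variables, let $p_1,\dots,p_n$ be the first $n$ primes larger than $c$, and let $\Pi$ be their product. A number $N\in\mathbb N$ encodes the assignment in which variable $i$ is true when $p_i$ divides $N$. Let $\Sat(\psi)$ be the set of numbers that encode satisfying assignments. If $\psi$ is satisfiable, then $\Sat(\psi)$ contains a residue class modulo $\Pi$. It then meets every arithmetic progression with $\Pi$ terms and difference in $\{1,\dots,c\}$.

A set computed from $\psi$ is a \emph{short union} if it is given as a union of polynomially many residue classes with polynomially bounded moduli. The intersection of two short unions is a short union. The complement of $\Sat(\psi)$ is a short union, since falsifying a clause depends on at most three residues.

\section{Bounded targets are CSPs}\label{sec:bounded}

For an expression $r$, let $R_r$ be the set of pairs $(u,v)$ such that some walk $W$ of $Q$ from $u$ to $v$ has $L(W)\subseteq L(r)$. Let $\mathbb A_Q$ be the structure on $V(Q)$ whose relations are the finitely many distinct sets $R_r$. The only obstacle to treating $\RH(Q)$ as a CSP is the computation of $R_r$ from $r$.

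\begin{theorem}\label{thm:bounded}
If $Q$ is bounded, then $\RH(Q)$ and $\HOM(\mathbb A_Q)$ reduce to each other in polynomial time.
\end{theorem}
\begin{proof}
To reduce $\HOM(\mathbb A_Q)$ to $\RH(Q)$, fix an expression for each relation and turn constraints into arcs.

For the converse, let $K$ be the bound. Define $R'_r\subseteq R_r$ in the same way as $R_r$, but using only walks with a finite language and cost less than $K$. By boundedness, $P\nto Q$ if and only if some map $f$ satisfies $(f(x),f(y))\in R'_r$ for every arc $(x,y)$ of $P$ with label $r$.

We can compute $R'_r$ in polynomial time. Try each of the constantly many sequences $e_1,\dots,e_k$, with $k<K$, of branching arcs with finite languages. Take one copy of a nondeterministic automaton for $L(r)$ for each choice of one word on every $e_i$. This is a constant number of copies. A configuration consists of a vertex of $Q$, the number of arcs $e_i$ already traversed, and a state of each copy. Along a plain arc all copies read its word, and along the next arc $e_i$ each copy reads the word chosen for it. We ask for a path from $u$ with all copies in initial states, to $v$ with all $e_i$ traversed and all copies in final states. This is reachability in a graph of polynomial size.

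Now fix one representative expression for each possible value of $R'_r$, and replace every label of $P$ by its representative. This does not change the answer. The new labels come from a fixed finite set, so the result is an instance of $\HOM(\mathbb A_Q)$.
\end{proof}

\section{Hardness for all unbounded targets}\label{sec:hard}

In this section, we prove hardness through the following problem, for a fixed RGP $H$.

\problem{$\WALK(H)$}{Two vertices $u,v$ of $H$ and a regular expression $r$.}{Is there a walk $W$ of $H$ from $u$ to $v$ with $L(W)\subseteq L(r)$?}

\subsection{Fixing the ends of a walk}

\begin{lemma}\label{lem:pin}
If $Q$ is unbounded, then there is an RGP $H$ that is not strongly bounded and such that $\WALK(H)$ reduces to $\RH(Q)$.
\end{lemma}
\begin{proof}
Let $h$ be an n-homomorphism of $Q$ to itself with an image $C$ of least size. Replacing $h$ by a power, we may assume that it is the identity on $C$. For each arc $e=(x,y)$ of $Q$, fix a witness $W_e$ from $h(x)$ to $h(y)$. Let $H$ have vertex set $C$ and, for each such $e$, an arc $(h(x),h(y))$ with language $L(W_e)$. Then $h$ is an n-homomorphism of $Q$ to $H$, and every walk of $H$ expands to a walk of $Q$ with the same ends and language.

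If $H$ were strongly bounded, we could compose any n-homomorphism to $Q$ with $h$, refine its witnesses in $H$, and expand them in $Q$. So $Q$ would be bounded.

Given $u,v\in C$ and $r$, let $P$ be $Q$ with an extra arc $(u,v)$ labeled $r$. If $(u,v,r)$ is a YES-instance, the identity shows that $P\nto Q$. Conversely, let $f$ be an n-homomorphism of $P$ to $Q$. It is also one of $Q$ to itself. The map $hf$ permutes $C$, as otherwise $hfh$ would have a smaller image. So $(hf)^m$ is the identity on $C$ for some $m\ge1$. Now $(hf)^m$ is an n-homomorphism of $P$ to $H$ that fixes $u$ and $v$, and the witness of the extra arc is the required walk.
\end{proof}

\subsection{Infinite languages}

\begin{lemma}\label{lem:infinite}
Fix an RGP $H$ and a nonempty regular language $L$. From a 3-CNF formula $\psi$, one can compute in polynomial time an expression for a language $L_\psi\subseteq L$ with the following properties. If $\psi$ is unsatisfiable, then $L_\psi=L$. If $\psi$ is satisfiable, then $L_\psi$ includes no infinite language of a walk of $H$.
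\end{lemma}
\begin{proof}
Choose $c$ so that the set of word lengths of each infinite label of $H$ contains an infinite arithmetic progression of difference at most $c$. The same then holds for every infinite $L(W)$. Let $L_\psi$ consist of one fixed word of $L$ and all $w\in L$ with $|w|\notin\Sat(\psi)$. If $\psi$ is satisfiable, every infinite $L(W)$ has infinitely many words with length in $\Sat(\psi)$. This gives both properties.

Since the complement of $\Sat(\psi)$ is a short union, it remains to describe the words of $L$ of length $i$ modulo $m$ by an expression of size polynomial in $m$. Fix an automaton for $L$. The words of length $\ell$ leading from one given state to another have an expression of size $\ell^{O(1)}$, obtained by recursively splitting at the middle state. Apply state elimination to the constant-size automaton whose transitions carry these expressions for $\ell=m$, and append those for $\ell=i$.
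\end{proof}

Let $H$ be an RGP that is not strongly bounded. Suppose that some arc $(u,v)$, with language $L$, has no refinement with a finite language. Then $\psi\mapsto(u,v,L_\psi)$ shows that $\WALK(H)$ is coNP-hard. Otherwise we can delete all arcs with infinite languages. This leaves $\WALK(H)$ unchanged, and $H$ is still not strongly bounded.

\subsection{Short optimal walks}\label{sec:short}

Until the end of Section~\ref{sec:nonper}, $H$ is not strongly bounded and all its languages are finite. Let $c\ge1$ bound the lengths of their words.

We subdivide the plain arcs so that each carries at most one letter. Walks between original vertices keep their languages and costs, and our reductions will only output original vertices. Note that the ends of branching arcs are original.

For a word $s$, let $[s]$ be the set of pairs $(u,v)$ such that a plain walk from $u$ to $v$ spells $s$. The map $s\mapsto[s]$ is a morphism onto a finite monoid of relations. So there is a constant $\omega\ge1$ such that $[\sigma^{2\omega}]=[\sigma^\omega]$ for every word $\sigma$, and such that every word has the same image as a word of length at most $\omega$.

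A walk is \emph{optimal} if it has no refinement of smaller cost. Subwalks of optimal walks are optimal. Since $H$ is not strongly bounded, it has optimal walks of every cost. A priori their plain parts could be very long, and we first rule this out.

\begin{lemma}\label{lem:short}
For every $k\ge1$, there is an optimal walk of cost $k$ between original vertices, all of whose words have length $O(k^4)$.
\end{lemma}
\begin{proof}
Among the optimal walks of cost $k$ that begin and end with a branching arc, choose $W$ whose longest word is as short as possible. Write $W=W_1UW_2$, where $U$ is a maximal plain subwalk, spelling $s$. Put
\[
D=2ck,\qquad \varphi(\ell)=k(\ell+c)+2D,\qquad \Lambda=\varphi(\omega D)+\omega D .
\]
It suffices to prove that $|s|\le 2\varphi(\Lambda)+\omega$, which is $O(k^3)$. Suppose otherwise.

In each of two cases below, we choose a word $\tilde s$ shorter than $s$ with $[\tilde s]=[s]$. Replacing $U$ by a plain walk spelling $\tilde s$ gives a walk $\widetilde W$ which, by the choice of $W$, is not optimal. Let $W'$ be a refinement of $\widetilde W$ of cost less than $k$. We will turn $W'$ into a refinement of $W$ without changing its cost, which is a contradiction.

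A \emph{reading} is a word of $L(W')$ together with a factorization along $W'$ and a factorization $x_1\tilde s x_2$ with $x_i\in L(W_i)$. In a reading, each subwalk of $W'$ starts at some position relative to $\tilde s$. Between any two readings this position varies by at most $D$, because the word lengths of a walk of cost at most $k$ vary by at most $ck$. This has the following consequence.

\begin{itemize}
\item[$(*)$] For every interval $J$ of at least $\varphi(\ell)$ positions of $\tilde s$, some plain subwalk of $W'$ spells $\ell$ letters and lies within $J$ in every reading.
\end{itemize}
Indeed, fix one reading and remove $D$ positions at both ends of $J$. The branching arcs of $W'$ cover fewer than $ck$ of the remaining positions. The others are covered by at most $k$ plain subwalks, one of which covers at least $\ell$ of them.

\medskip\noindent\emph{Case 1: some factor of $s$ of length $\Lambda$ has a period $\pi\le D$.}
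This factor begins with a power $\sigma_0^{2\omega}$, where $|\sigma_0|=\pi$. Replace this power by $\sigma_0^\omega$ to obtain $\tilde s$, and let $J$ be the shortened factor. By $(*)$, some plain subwalk of $W'$ spells $\omega\pi$ letters and always lies within $J$. It spells $\sigma^\omega$ for some $\sigma$ of length $\pi$. Replace it by a plain walk spelling $\sigma^{2\omega}$. By (P2), in every reading this turns $x_1\tilde sx_2$ into $x_1sx_2$. So the new walk refines $W$.

\medskip\noindent\emph{Case 2: there is no such factor.}
Write $s=s_1ms_2$ with $|s_1|=|s_2|=\varphi(\Lambda)$. Let $\tilde s=s_1\tilde ms_2$, where $[\tilde m]=[m]$ and $|\tilde m|\le\omega<|m|$. By $(*)$, for $i=1,2$ some plain subwalk $U_i$ of $W'$ spells $\Lambda$ letters and always lies within $s_i$. By (P1), its position relative to $\tilde s$ is the same in all readings. Hence the part of $W'$ from the start of $U_1$ to the end of $U_2$ has only one word, a factor $t_1\tilde mt_2$ of $\tilde s$ around the displayed occurrence of $\tilde m$. This part is therefore plain. Replacing it by a plain walk spelling $t_1mt_2$ gives a refinement of $W$.
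\end{proof}

\subsection{The periodic case}

A walk is \emph{$g$-periodic} if its language is included in $\rho^*\rho'$, for a word $\rho$ of length $g\ge1$ and a proper prefix $\rho'$ of $\rho$. Equivalently, its words are prefixes of one infinite word of period $g$, and their lengths are congruent modulo $g$. A walk is \emph{periodic} if it is $g$-periodic for some $g$. Subwalks of a $g$-periodic walk are $g$-periodic. On a branching arc of such a walk, two words differ in length by a nonzero multiple of $g$, so $g\le c$.

\begin{lemma}\label{lem:periodic}
If there are periodic optimal walks of arbitrarily large cost, then $\WALK(H)$ is coNP-hard.
\end{lemma}
\begin{proof}
Let $g\le c$ be largest such that $g$-periodic optimal walks have unbounded cost. Trimming them and passing to a subsequence, we obtain original vertices $u,v$, words $\rho,\rho'$ with $|\rho|=g$, and optimal walks $W_1,W_2,\dots$ from $u$ to $v$, with positive costs tending to infinity and $L(W_j)\subseteq\rho^*\rho'$. Call a walk $W$ from $u$ to $v$ \emph{admissible} if $L(W)\subseteq\rho^*\rho'$, and put $S(W)=\{N:\rho^N\rho'\in L(W)\}$.

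\medskip\noindent\emph{Claim 1. The sets $S(W_j)$ contain intervals whose lengths tend to infinity.}
By the choice of $g$, there is $k_1$ such that, in every $g$-periodic optimal walk of cost $k_1$, the differences of word lengths have greatest common divisor exactly $g$. Cut $W_j$ into subwalks of cost $k_1$ and a remainder. Up to translation, the length sets of these subwalks come from a finite family. So one of them, $T$, occurs a number of times that tends to infinity with $j$. As $g$ is a sum of differences of elements of $T$, a sum of a constant number of copies of $T$ contains two numbers at distance $g$. Adding many such sums gives a long progression of difference $g$, that is, a long interval in $S(W_j)$.

\medskip\noindent\emph{Claim 2. Let $\gamma=c(\omega+c)$. If $W$ is admissible and $m=\max S(W)$, then $S(W)$ contains an arithmetic progression with at least $m/\gamma$ terms and difference in $\{1,\dots,c\}$.}
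Suppose that a plain subwalk of $W$ spells $\omega g$ letters. It spells some $\sigma^\omega$ with $|\sigma|=g$, and we can replace it by a plain walk spelling $\sigma^{(i+1)\omega}$. This gives admissible walks with the same cost as $W$ and with sets $S(W)+i\omega$, for all $i\ge0$. Every long enough interval of $\mathbb N$ includes one of these sets. By Claim~1, this contradicts the optimality of $W_j$ for large $j$.

Hence, if $W$ has cost $k$, then $m\le(k+1)(\omega+c)$. Each branching arc has two words whose lengths differ by $dg$ for some $d\in\{1,\dots,c\}$, and at least $k/c$ of these arcs share the same $d$. They give a progression with at least $k/c+1\ge m/\gamma$ terms.

\medskip\noindent\emph{Claim 3. There is a constant $\gamma'$ such that, for every $t\ge1$, some admissible walk $W$ has $S(W)\subseteq[t,\gamma't]$.}
For large $j$, two branching arcs of $W_j$ start at the same vertex, after prefixes whose lengths are congruent modulo $g$. So $W_j=XYZ$, where $Y$ is closed, has positive cost, and has word lengths divisible by $g$. We have $\epsilon\notin L(Y)$, as otherwise $XZ$ would be a cheaper refinement. The walks $XY^tZ$ prove the claim.

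\medskip
Now let $\psi$ be a 3-CNF formula, with $\Pi$ as in Section~\ref{sec:crt}. By Claim~2, if $\psi$ is satisfiable, then $\Sat(\psi)$ meets $S(W)$ for every admissible $W$ with $\max S(W)\ge\gamma\Pi$. The other admissible walks are handled by the polynomial-size set
\[
B=\{a2^i+b:\ 0\le a<2\gamma,\ \ 0\le b<c,\ \ 1\le 2^i\le\Pi\}.
\]
Indeed, let $m=\max S(W)<\gamma\Pi$. If $m<2\gamma$, then $m\in B$. Otherwise choose $i$ with $\gamma2^i\le m<\gamma2^{i+1}$. The progression of Claim~2 has at least $2^i$ terms, so some multiple $a2^i$ lies between its first and last terms. Its first term not below $a2^i$ belongs to $B$.

We next extend $B$ to a set whose complement is a short union. The product of the differences of distinct elements of $B$ has polynomially many bits. So there is a polynomially bounded prime $q$ modulo which the elements of $B$ are distinct. Take further distinct primes $q_1,\dots,q_s$, polynomially bounded, whose product $M$ exceeds $\gamma'(\max B+1)$. Let $B'$ be the set of numbers congruent modulo $qM$ to an element of $B$. A number is outside $B'$ if and only if either it agrees modulo $q$ with no element of $B$, or it agrees with some $\beta\in B$ modulo $q$ but not modulo some $q_i$. This is a short union. Therefore
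\[
\{\rho^N\rho' : N\notin\Sat(\psi)\cup B'\}
\]
is a union of polynomially many languages $\rho^i(\rho^j)^*\rho'$, and we can compute an expression $r$ for it in polynomial time.

If $\psi$ is satisfiable, every admissible walk has a word outside $L(r)$, so $(u,v,r)$ is a NO-instance. If $\psi$ is unsatisfiable, Claim~3 with $t=\max B+1$ gives a witness, because $B'$ has no element strictly between $\max B$ and $M$. (Should the displayed language be empty, we output instead a single word of $L(W_1)$, which gives a NO-instance by optimality.)
\end{proof}

\subsection{The non-periodic case}\label{sec:nonper}

We now assume that all periodic optimal walks have cost less than a constant $b$. We want to store $n$ independent bits in a word of a long walk. The difficulty is that a word can have many factorizations along the walk, shifted relative to each other. The next lemma overcomes it.

\begin{lemma}\label{lem:blocks}
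For every $n\ge1$ there is $k=O(n^4)$ with the following property. Every optimal walk of cost at least $k$ can be cut into $n$ subwalks, with languages $B_1,\dots,B_n$ and distinct words $w_j^0,w_j^1\in B_j$, so that for every $\alpha\in\{0,1\}^n$ the word $w_\alpha=w_1^{\alpha_1}\cdots w_n^{\alpha_n}$ has only one factorization in $B_1\times\dots\times B_n$.
\end{lemma}
\begin{proof}
Let $X_1,\dots,X_m$ be the languages of the successive arcs, and fix a longest word $z_i\in X_i$. The \emph{loss} of $x\in X_i$ is $|z_i|-|x|\in\{0,\dots,c\}$. For an interval $I$ of indices, let $z_I$ be the concatenation of the $z_i$ with $i\in I$. Its length is at least the cost of $I$.

We will cut the indices into $n$ \emph{blocks}, and choose in block $j$ an index $i_j$ and a word $t_j\in X_{i_j}\setminus\{z_{i_j}\}$. The word $w_j^0$ uses $z_i$ throughout the block, and $w_j^1$ uses $t_j$ instead at index $i_j$. This defines a \emph{standard} factorization $x=(x_1,\dots,x_m)$ of $w_\alpha$, whose total loss is at most $D=cn$. Any factorization $y=(y_1,\dots,y_m)$ of $w_\alpha$ has the same total loss. Put
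\[
\delta(i)=|x_1\cdots x_i|-|y_1\cdots y_i| .
\]
This is the loss of $y$ minus the loss of $x$ up to index $i$, so $|\delta(i)|\le D$. We must ensure that $\delta$ vanishes at the ends of the blocks.

Let $b'=\max(b,2D)$. Choose $n(2D+4)$ disjoint intervals of indices, called \emph{windows}, each of cost $n(2c+3)b'$. This needs a total cost of $k=O(n^4)$.

\medskip\noindent\emph{Case 1: at least $n$ of the sets $X_i$ have two longest words.}
Put one such index in each block and choose $t_j$ with loss $0$. Then $y$ has no loss, and $\delta$ is identically zero.

\medskip\noindent\emph{Case 2: for some window $I$, the least period $\pi$ of $z_I$ is at most $D$.}
View $z_I$ as a prefix of $\rho^\infty$, where $|\rho|=\pi$. For $i\in I$, say that a word of $X_i$ \emph{conforms} if its length is congruent to $|z_i|$ modulo $\pi$ and it occurs in $\rho^\infty$ at the position where $z_i$ starts. A concatenation of conforming words over consecutive indices is a factor of $\rho^\infty$.

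Cut $I$ into $n$ groups of $2c+3$ consecutive \emph{pieces}, each piece having cost $b'$. The groups are our blocks, the first and last being extended to the ends of the walk. Every piece contains a non-conforming word, as otherwise it would be a periodic optimal walk of cost at least $b$. Let the \emph{value} of a piece be the least loss of such a word. In each group, start at the middle piece and move to a neighbour of smaller value as long as possible. After at most $c$ moves, we reach a piece whose two neighbours lie in the group and have values at least as large as its own. Choose $t_j$ to be a non-conforming word of least loss in this piece.

Suppose that $\alpha_j=1$. Let $F$ be the factor of $w_\alpha$ formed by $t_j$ and the $\pi$ letters on each side of it. Then $F$ is not a factor of $\rho^\infty$: otherwise, by (P3), the two margins would fix both ends of $t_j$ modulo $\pi$, and $t_j$ would conform. In $x$, each of the two neighbouring pieces contributes at least $2D\ge D+\pi$ letters. As $|\delta|\le D$, the part of $y$ on these three pieces covers $F$. It therefore uses a non-conforming word, whose loss is at least that of $t_j$.

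Thus $y$ loses at least as much as $x$ in every block, trivially so when $\alpha_j=0$. The totals are equal, so equality holds in every block, as required.

\medskip\noindent\emph{Case 3: neither of the above.}
Then there are $n(2D+3)$ windows $I$ in which all longest words are unique and $z_I$ has no period at most $D$. Divide them, in order, into $n$ groups of $2D+3$, and cut the walk between consecutive groups. Let $i_j$ be a branching index in the middle window of group $j$, and let $t_j$ be any word of $X_{i_j}$ other than $z_{i_j}$.

Between $i_j$ and $i_{j+1}$, the factorization $x$ has no loss, so $\delta$ is nondecreasing. There are $D+1$ of our windows between $i_j$ and the cut, and $y$ has no loss on one of them, say $I$. On $I$, both $x$ and $y$ spell $z_I$, at positions that differ by $|\delta|\le D$. By (P1), we have $\delta=0$ on $I$. In the same way, $\delta=0$ on a window between the cut and $i_{j+1}$. So $\delta=0$ at the cut.
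\end{proof}

\begin{lemma}\label{lem:nonper}
If periodic optimal walks have bounded cost, then $\WALK(H)$ is coNP-hard with advice.
\end{lemma}
\begin{proof}
Given $n$, take $k$ from Lemma~\ref{lem:blocks} and an optimal walk of cost $k$ from Lemma~\ref{lem:short}, say from $u$ to $v$. Among its refinements, choose one whose language is minimal under inclusion, and let $W$ be a walk from $u$ to $v$ of least cost with this language. Then $W$ is optimal and has cost at least $k$. Its words have length polynomial in $n$, so it has polynomially many arcs with a language other than $\{\epsilon\}$. The advice consists of $u$, $v$, these arcs, and the blocks and words given by Lemma~\ref{lem:blocks}.

For $w\in B_j$, we can compute an expression for $B_j\setminus\{w\}$ in polynomial time. Indeed, a word of this set is either a proper prefix of $w$, or begins with a word $pa$, where $a$ is a letter, $p$ is a prefix of $w$ and $pa$ is not. The continuations of $pa$ in $B_j$ form a union of polynomially many products, each consisting of a suffix of a word of some arc followed by the languages of the remaining arcs of the block.

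Let $\psi$ have $n$ variables; we may assume that the variables of each clause are distinct. For each clause, form the product $C_1\cdots C_n$, where
\[
C_j=\begin{cases}
B_j\setminus\{w_j^1\}&\text{if variable $j$ occurs positively in the clause,}\\
B_j\setminus\{w_j^0\}&\text{if it occurs negatively,}\\
B_j&\text{otherwise.}
\end{cases}
\]
Let $r$ be the union of these products, so that $L(r)\subseteq L(W)$.

Suppose that $\psi$ is unsatisfiable, and take words $y_j\in B_j$. Make variable $j$ true exactly when $y_j=w_j^1$. Some clause is falsified, and its product contains $y_1\cdots y_n$. So $L(r)=L(W)$, and $(u,v,r)$ is a YES-instance.

If $\alpha$ satisfies $\psi$, then the unique factorization of $w_\alpha$ lies in none of the products. So $L(r)\subsetneq L(W)$, and $(u,v,r)$ is a NO-instance by the minimality of $L(W)$.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
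Let $Q$ be any RGP.
\begin{itemize}
\item[(a)] If $Q$ is bounded and the core of $\mathbb A_Q$ has a weak near-unanimity polymorphism of arity at least $3$, then $\RH(Q)$ is in P.
\item[(b)] If $Q$ is bounded and there is no such polymorphism, then $\RH(Q)$ is NP-complete.
\item[(c)] If $Q$ is unbounded, then $\RH(Q)$ is coNP-hard with advice.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:BZ} and~\ref{thm:bounded}. For (c), take $H$ from Lemma~\ref{lem:pin}. By the discussion after Lemma~\ref{lem:infinite}, we may assume that its languages are finite. Then Lemma~\ref{lem:periodic} or Lemma~\ref{lem:nonper} applies.
\end{proof}

\begin{corollary}
Unless the polynomial hierarchy collapses, $\RH(Q)$ is in NP if and only if $Q$ is bounded, and it is in P if and only if $Q$ satisfies the hypothesis of Theorem~\ref{thm:main}(a).
\end{corollary}

The variants $\RH[\mathrm{tn}](Q)$ and $\RH[\mathrm{spn}](Q)$ of~\cite{BFM} require witnesses to be trails, respectively simple paths (simple cycles for loops). They are much easier to classify, and need no advice.

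\begin{proposition}
For every RGP $Q$, each of these two variants is in P, NP-complete or coNP-hard.
\end{proposition}
\begin{proof}
Suppose that some $P$ has a homomorphism of the given kind, but none whose witnesses all have finite languages. Replace each language $L$ of $P$ by $L_\psi$, from Lemma~\ref{lem:infinite} with $H=Q$. The result is a YES-instance exactly when $\psi$ is unsatisfiable.

Otherwise, only the finitely many possible witnesses with finite languages matter. We can compute in polynomial time which of their languages are included in a given label. As in Theorem~\ref{thm:bounded}, the labels can then be replaced by fixed representatives, so the problem is equivalent to a CSP, in which loops give unary constraints. Theorem~\ref{thm:BZ} applies.
\end{proof}

\section{Tractability is undecidable}\label{sec:undec}

Let $\mathcal M$ be a deterministic Turing machine, started on a blank one-way infinite tape. In this section, we build a target in which a sequence of loops has a refinement of cost $1$ when it violates certain rules. If $\mathcal M$ accepts, every long sequence will violate them. If $\mathcal M$ rejects, some periodic sequence will obey them.

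\subsection{Tilings along arithmetic progressions}

Let a halting configuration of $\mathcal M$ repeat forever. Take as \emph{tiles} the triples of consecutive cell contents, including the state and a left end marker, that do not show the accepting state. In the usual way, we obtain a finite set $T$, relations $\mathcal H,\mathcal V\subseteq T^2$ expressing overlap and one computation step, and sets $T_{\rm left},T_{\rm bot}\subseteq T$ describing the left end and the initial configuration. A \emph{tiling} of a subset of $\mathbb N^2$ is a map $\theta$ to $T$ that satisfies, wherever it is defined,
\[
\theta(i,j)\,\mathcal H\,\theta(i+1,j),\qquad \theta(i,j)\,\mathcal V\,\theta(i,j+1),\qquad \theta(0,j)\in T_{\rm left},\qquad\theta(i,0)\in T_{\rm bot}.
\]
Row $j$ describes the configuration at time $j$. So if $\mathcal M$ accepts, some square $\{0,\dots,I\}^2$ has no tiling. If $\mathcal M$ rejects, then $\mathbb N^2$ has a tiling with $\theta(i,j)=\theta(\min(i,I),\min(j,I))$ for some $I$.

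We will place tile $(i,j)$ at distance $3^i5^j$ from an origin, and use two extra tracks to force origins to exist. Let $\Delta=\{0,1\}\times\{0,1\}\times T$. A word $w$ over $\Delta$ is indexed from $1$ and has tracks $w_3$, $w_5$ and $w_T$. For $b\in\{3,5\}$, let $\nu_b$ be the $b$-adic valuation, with $\nu_b(0)=\infty$. A sequence of $2b+1$ bits is \emph{$b$-good} if it is constant, or if it is constant outside one residue class of indices modulo $b$ and has no $2b$ consecutive equal terms.

A pair $(p,d)$, with $p\ge0$, $d\ge1$ and $p+100d\le|w|$, is a \emph{violation} in $w$ if one of the following holds.
\begin{itemize}
\item[(V1)] For some $b\in\{3,5\}$, the sequence $(w_b[p+kd])_{k=1}^{2b+1}$ is not $b$-good.
\item[(V2)] We have $w_b[p+t]=w_b[p+2t]$ for both $b$ and all $1\le t\le50d$, but the tiles $\theta_k=w_T[p+kd]$ fail one of these conditions: $\theta_1\,\mathcal H\,\theta_3$; $\theta_1\,\mathcal V\,\theta_5$; $\theta_1\in T_{\rm left}$ if $3\nmid d$; $\theta_1\in T_{\rm bot}$ if $5\nmid d$.
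\end{itemize}

\begin{lemma}\label{lem:words}
If $\mathcal M$ accepts, then there is $N_0$ such that every word of length $N_0$ has a violation. If $\mathcal M$ rejects, then some periodic word $Z^\infty$ has no violation.
\end{lemma}
\begin{proof}
\emph{Suppose that $\mathcal M$ accepts.} By K\H{o}nig's lemma, it suffices to rule out an infinite word $w$ with no violation.

Every sequence $(w_b[p+kd])_{k\ge1}$ is constant outside one residue class modulo $b$. Indeed, all its segments of $2b+1$ terms are $b$-good, and consecutive segments share $2b$ terms. If one segment is constant, so are its neighbours, and hence so is the whole sequence. Otherwise, among any $2b\ge6$ shared terms, exactly one or two differ from the rest. The shared terms thus determine both the majority value and the exceptional class, which are therefore the same for all segments.

Fix $b$ and let $p_0=0$. Given $p_j$, the sequence $(w_b[p_j+kb^j])_{k\ge1}$ has a constant value $a_j$ outside the class of some $k_j\in\{0,\dots,b-1\}$. Put $p_{j+1}=p_j+k_jb^j$. If $p\ge0$ and $p\equiv p_J\pmod{b^J}$, then $w_b[p+t]=a_{\nu_b(t)}$ for all $1\le t<b^J$. Note that $\nu_b(2t)=\nu_b(t)$. So by the Chinese remainder theorem, for every $N$ there is $p$ such that $w_b[p+t]=w_b[p+2t]$ for both $b$ and all $t\le N$. As (V2) never holds, the map $\theta(i,j)=w_T[p+3^i5^j]$ tiles a square $\{0,\dots,I\}^2$ whose side tends to infinity with $N$. This is a contradiction.

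\medskip
\emph{Suppose that $\mathcal M$ rejects.} Take $\theta$ and $I$ as above, and define
\[
w_b[t]=\min(\nu_b(t),I+1)\bmod 2,\qquad w_T[t]=\theta(\nu_3(t),\nu_5(t)).
\]
This word has period $15^{I+1}$.

For (V1), let $j=\nu_b(d)$. If $\nu_b(p)<j$ or $j>I$, the sequence is constant. Otherwise, $\nu_b(p+kd)=j$ outside one class of $k$ modulo $b$. Of two consecutive members of this class, at least one gives valuation exactly $j+1$, and hence the other bit. So the sequence is $b$-good.

For (V2), assume that its equalities hold. Fix $b$, and let $j=\nu_b(p)$. If $j\le I$, write $p=b^jq$ and choose $1\le k<2b$ with $\nu_b(q+k)=1$. Then $b\nmid q+2k$, so the equality fails at $t=kb^j$. Hence $kb^j>50d$, which gives $b^j>5d$. We have shown that $j>I$ or $b^j>5d$. In both cases,
\[
\min(\nu_b(p+e),I)=\min(\nu_b(e),I)\qquad\text{for all }1\le e\le5d .
\]
With $(i,i')=(\nu_3(d),\nu_5(d))$, the tiles $\theta_1,\theta_3,\theta_5$ are therefore $\theta(i,i')$, $\theta(i+1,i')$ and $\theta(i,i'+1)$. They satisfy all four conditions.
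\end{proof}

\subsection{Detecting violations by runs with a common output}

A violation can be recognized by $100$ heads that start together and move at speeds $1,\dots,100$. We replace the heads by separate runs of a transducer, which agree on what they see by writing the same output. A \emph{transducer} is here a finite nondeterministic automaton in which each transition reads one letter of $\Delta$ and writes a nonempty word. Let $M=100!$.

\begin{lemma}\label{lem:trans}
From $\mathcal M$, one can compute a transducer with an output alphabet $\Omega$ containing a letter $\#$, and with distinct states $f_0,\dots,f_{100}$, such that the following hold.
\begin{itemize}
\item[(a)] For every letter of $\Delta$, each $f_a$ has a loop that reads this letter and writes $\#^M$.
\item[(b)] If $\mathcal M$ accepts, there is $N_1$ with the following property. For every $w\in\Delta^*$ with $|w|\ge N_1$, some word $u\in\Omega^*\#$ is written, for every $a$, by a run from $f_0$ to $f_a$ that reads $w$.
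\item[(c)] If $\mathcal M$ rejects, there is $Z\in\Delta^+$ with the following property. No word $u$ is written, for every $a$, by a run from $f_0$ to $f_a$ that reads a word of $Z^+$, even if this word may depend on $a$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Gamma=\Delta^1\times\Delta^2\times\dots\times\Delta^{100}$, and let $\pi_a:\Gamma^*\to\Delta^*$ be the morphism that keeps component $a$. The \emph{trace} of $(p,d)$ in $w$ is the word $\tau\in\Gamma^d$ with $\pi_a(\tau)=w[p+1]\cdots w[p+ad]$ for all $1\le a\le 100$. A finite automaton can tell from $\tau$ whether $(p,d)$ is a violation. Indeed, the last letter of $\tau$ shows every $w[p+ad]$, the length of $\tau$ gives $d$ modulo $15$, and the $s$th letter shows $w[p+t]$ and $w[p+2t]$ for $50(s-1)<t\le50s$. Let $G\subseteq\Gamma^+$ be the language of this automaton.

Put $\Omega=\Gamma\cup\{\#\}$, and let $\widehat\tau$ be $\tau$ with each letter repeated $M$ times. The state $f_0$ has loops that read any letter and write any word of length $M$. For each $a\ge1$, a separate branch leads from $f_0$ to $f_a$. It first reads one letter and writes $\#^M$. Then, for some $\tau\in G$, it reads $\pi_a(\tau)$ and writes $\widehat\tau$, at a rate of $M/a$ symbols per letter. This needs finitely many states, since $G$ is regular. Finally, $f_a$ has loops that read any letter and write $\#^j$, for any $1\le j\le2M$. Property (a) is clear.

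For (b), let $N_1=2N_0+2$. By Lemma~\ref{lem:words}, applied after the first letter, $w$ has a violation $(p,d)$ with $p\ge1$ and $p+200d\le|w|$. Let $\tau$ be its trace, and let
\[
u=\#^{Mp}\,\widehat\tau\,\#^{M(|w|-p-d)} .
\]
This word has length $M|w|$, so the loops at $f_0$ can write it. Branch $a$ can write $\#^{Mp}\widehat\tau$ while reading $p+ad$ letters. On the remaining $R=|w|-p-ad$ letters, the loops at $f_a$ can write any number of symbols $\#$ between $R$ and $2MR$. This range contains $M(|w|-p-d)$, because $|w|-p\ge2ad$.

For (c), take $Z$ from Lemma~\ref{lem:words}. For $a\ge1$, a run from $f_0$ to $f_a$ writes a word $u'\#^M\widehat\tau\#^j$ with $\tau\in G$. Here $|u'\#^M|=Mp$, and $\pi_a(\tau)$ follows the first $p$ letters of the input. The output determines $\tau$ and $p$, since $\widehat\tau$ is its last maximal nonempty factor without $\#$. A common output for all $a$ would thus give the trace of a violation in $Z^\infty$.
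\end{proof}

\subsection{A target with two vertices}

\begin{theorem}\label{thm:undec}
From a Turing machine $\mathcal M$, one can compute an RGP $Q$ with two vertices and finite languages over a binary alphabet, such that:
\begin{itemize}
\item if $\mathcal M$ accepts the blank tape, then $Q$ is bounded and $\RH(Q)$ is in P;
\item if $\mathcal M$ halts and rejects the blank tape, then $\RH(Q)$ is EXPSPACE-complete.
\end{itemize}
\end{theorem}
\begin{proof}
We first use a larger alphabet. It consists of $\Omega$, a padding letter $o$, and \emph{data letters} $[\delta,i,j]$ for $\delta\in\Delta$ and $i,j\in\{0,1\}$. Identify the states of the transducer with $1,\dots,N-1$. For states $s,s'$ and a word $u=u_1\cdots u_\ell\in\Omega^+$, let
\[
\code(s,u,s')=o^{N-s}\,u_1\,o^N u_2\,o^N\cdots o^N u_\ell\,o^{s'} .
\]
A transition from $s$ to $s'$ that writes $u$ is given this code. Counting padding letters shows that a concatenation of codes of transitions equals $\code(s,u,s')$ if and only if these transitions form a run from $s$ to $s'$ that writes $u$.

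The target $Q$ has vertices $v_0,v_1$ and the following arcs:
\begin{itemize}
\item for each $(\delta,i)\in\Delta\times\{0,1\}$, a loop at $v_0$ whose language consists of $[\delta,i,0]$, $[\delta,i,1]$, and the codes of all transitions that read $\delta$;
\item an arc from $v_0$ to $v_1$ labeled $o^{N-f_0}$;
\item for each $x\in\Omega$, a loop at $v_1$ labeled $xo^N$;
\item an arc from $v_1$ to $v_0$ with language $\{\#o^{f_a}:0\le a\le100\}$.
\end{itemize}
The \emph{input} of a sequence of loops at $v_0$ is the word formed by their letters $\delta$. For every $u\in\Omega^*\#$, there is a closed walk at $v_0$ through $v_1$, of cost $1$, with language
\[
Y(u)=\{\code(f_0,u,f_a):0\le a\le100\}.
\]
We call it a \emph{shortcut}. Lemma~\ref{lem:trans}(a) gives two facts.

\begin{itemize}
\item[(F1)] Every closed walk at $v_1$ is refined by a sequence of loops at $v_1$. Indeed, an excursion to $v_0$ with $m$ loops there has the word $(\#o^N)^{Mm+1}$, obtained by staying in state $f_0$.
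\item[(F2)] Every closed walk at $v_0$ that visits $v_1$ is refined by a shortcut. Indeed, by (F1) we may assume that it consists of $m$ loops at $v_0$, a shortcut with language $Y(u)$, and $m'$ loops at $v_0$. Staying in $f_0$ before the shortcut and in $f_a$ after it, we see that its language includes $Y(\#^{Mm}u\#^{Mm'})$.
\end{itemize}

\noindent\emph{Polynomial-time part.}
Suppose that $\mathcal M$ accepts. By Lemma~\ref{lem:trans}(b), every sequence of at least $N_1$ loops at $v_0$ is refined by a shortcut. Given any walk, refine in this way each maximal sequence of at least $N_1$ such loops. Then apply (F1) between the first and last visits to $v_1$, if there are any. The result has cost at most $2N_1$, so $Q$ is strongly bounded. By Theorem~\ref{thm:bounded}, $\RH(Q)$ reduces to a CSP with binary relations on two elements. This is a case of 2-SAT.

\medskip\noindent\emph{EXPSPACE-complete part.}
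Suppose that $\mathcal M$ rejects, and take $Z$ from Lemma~\ref{lem:trans}(c). Membership in EXPSPACE is Theorem~\ref{thm:upper}.

Call a word \emph{pure} if it has only data letters. Let $A$ be the set of non-pure words that belong to $L(W)$ for some sequence $W$ of loops at $v_0$ with input in $Z^+$. This is a fixed regular language. By Lemma~\ref{lem:trans}(c), it includes no set $Y(u)$.

Fix a deterministic exponential-space machine for an EXPSPACE-complete problem, and consider an instance of that problem. As in~\cite{MS72}, the nonempty binary words that do not encode an accepting computation on this instance are recognized by a nondeterministic automaton that guesses an error and checks it with a binary counter. Its states are bit strings of polynomial length. Its initial states, transitions and final states are described by circuits computable in polynomial time. Adding one bit per gate, we obtain a polynomially bounded $n$ and CNF formulas $\Phi_{\rm first},\Phi_{\rm next},\Phi_{\rm last}$ with the following property. A word $\xi=\xi_1\cdots\xi_m\in\{0,1\}^+$ is \emph{not} an accepting computation if and only if some $\eta_1,\dots,\eta_m\in\{0,1\}^n$ satisfy
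\begin{equation}\label{eq:run}
\Phi_{\rm first}(\xi_1,\eta_1)\ \wedge\ \bigwedge_{t<m}\Phi_{\rm next}(\xi_t,\eta_t,\xi_{t+1},\eta_{t+1})\ \wedge\ \Phi_{\rm last}(\xi_m,\eta_m).
\end{equation}

Pad $n$ to a multiple of $|Z|$, and write $Z^{n/|Z|}=\delta_1\cdots\delta_n$. Represent a pair $(\xi_t,\eta_t)$ by the \emph{record}
\[
[\delta_1,\xi_t,\eta_t(1)]\cdots[\delta_n,\xi_t,\eta_t(n)] .
\]
Let $\mathcal R$ be the set of all records, and let $E\subseteq\mathcal R^+$ be the set of sequences of records that falsify~\eqref{eq:run}. The records with some prescribed bits form a union of at most two products of sets of letters. Each clause contributes to $E$ one or two consecutive records with prescribed bits, surrounded by $\mathcal R^*$; the left star is omitted for $\Phi_{\rm first}$, and the right one for $\Phi_{\rm last}$. So we can compute an expression for $E$ in polynomial time. Let $P$ be a single vertex with one loop, whose language is $A\cup E$.

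For $\xi\in\{0,1\}^+$, let $W_\xi$ be the sequence of loops $(\delta_1,\xi_1),\dots,(\delta_n,\xi_1),(\delta_1,\xi_2),\dots$ at $v_0$. Its non-pure words lie in $A$. Its pure words are the sequences of records for $\xi$ and all possible $\eta_1,\dots,\eta_m$. So $L(W_\xi)\subseteq A\cup E$ if and only if $\xi$ is an accepting computation.

No other closed walk can be a witness. Every word of $A\cup E$ begins with $o$ or a data letter, which excludes empty walks and closed walks at $v_1$. Closed walks at $v_0$ that visit $v_1$ are excluded by (F2), since $A\cup E$ includes no set $Y(u)$. A nonempty sequence of loops at $v_0$ has a pure word, and this word can lie in $E$ only if the sequence is some $W_\xi$. Hence $P\nto Q$ if and only if the instance is accepted.

\medskip
Finally, encode the letters by distinct binary words of the same length, both in $Q$ and in the instances $P$. This preserves inclusions between languages in both directions, as well as their sizes. So strong boundedness and the reduction are preserved.
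\end{proof}

\begin{corollary}
No decidable set of RGPs contains all $Q$ for which $\RH(Q)$ is in P and none for which it is EXPSPACE-complete. In particular, it is undecidable whether $Q$ is bounded, and whether $\RH(Q)$ is in P, in NP, or in PSPACE. All this holds for targets with two vertices and finite languages over a binary alphabet.
\end{corollary}
\begin{proof}
The machines that accept the blank tape are recursively inseparable from those that halt and reject it. An EXPSPACE-complete problem is not in PSPACE, by the space hierarchy theorem. Its target is then unbounded, by Theorem~\ref{thm:bounded}.
\end{proof}

\section{Conclusion}\label{sec:conclu}

Unless the polynomial hierarchy collapses, the correspondence between navigational homomorphisms and finite-domain CSPs extends to the bounded targets and to no others. This identifies the tractable targets, although no algorithm can recognize them.

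Advice is used only in Lemma~\ref{lem:nonper}, where it supplies an optimal walk with a minimal language. We do not know whether it can be removed, or whether the classification of the polynomial cases follows from $\mathrm P\ne\mathrm{NP}$ alone.

Unbounded targets include PSPACE-complete and EXPSPACE-complete cases. Do the problems $\RH(Q)$ fall into finitely many classes under polynomial-time equivalence?

Finally, our undecidability proof uses two vertices. For one vertex, Theorem~\ref{thm:main} classifies fixed sets of regular views according to the difficulty of finding a nonempty rewriting. Is boundedness decidable in this case?

\end{document}
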